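\documentclass{article}
\usepackage{times,fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{{\top}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\varOmega}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ct}{ct}

\title{\bf\Large Learning Randomly Drawn Hidden Markov Chains from Sublinearly Many\\ Observations with Application to Entropy Rate Estimation}
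\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a hidden Markov model (HMM) with a vocabulary of $N$ words must be observed before its hidden chain can be learned. In the worst case, order $N$ observations are known to be necessary, already for two states. We show that far fewer typically suffice. Fix the number of hidden states, let the emission distributions be arbitrary apart from a constant pairwise $\ell_1$ separation, and draw the transition matrix independently of them from any distribution with a density. At small constant error and failure probability, the sample complexity is then $\Theta(N^{4/5})$ for the eigenvalues of the transition matrix and $\Theta(N^{6/7})$ for the matrix itself. The exponents become $2/3$ and $3/4$ when emission probabilities are $O(1/N)$. The upper bounds are attained by a linear-time algorithm based on repeated words. The lower bounds hold for all estimators, even when every state emits an anchor word half of the time. Under the same assumptions, $\Theta(N/\log N)$ observations are necessary and sufficient to estimate the entropy rate, and to estimate the emission matrix up to a renaming of the words, in Wasserstein distance. This is the same order as for independent data.
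\end{abstract}

\section{Introduction}

In language applications, a hidden Markov model (HMM) usually has few hidden states and a very large vocabulary. We consider a stationary HMM in which
\begin{itemize}
\item the hidden chain $X_t$ has $K$ states, transition matrix $P_{kj}=\Pr[X_{t+1}=j\,|\,X_t=k]$, and stationary distribution $\pi$, with $D=\diag(\pi)$;
\item the observation $Y_t$ is one of $N$ words, with emission matrix $M_{nk}=\Pr[Y_t=n\,|\,X_t=k]$ and word frequencies $f=M\pi$.
\end{itemize}
The learner sees one record $Y_1,\dots,Y_T$. Estimating $M$ entry by entry requires $T$ of order at least $N$, as does estimating $f$. The hidden dynamics, however, have only $K(K-1)$ parameters, and the entropy rate is a single number. We ask whether these can be learned while most of the vocabulary is still unseen, and what second-order and third-order statistics each contribute.

\subsection{Related work}

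Moment methods recover an HMM from the probabilities of word pairs and word triples \cite{chang,mr,hkz,ahk}. Their sample bounds depend on $N$ through the singular values of $M$ and of the co-occurrence matrix $\Om=MDPM^\T$. These bounds are superlinear in $N$ when the emission distributions are spread over the vocabulary. Given the exact law of the process, distinct emission distributions and an ergodic, nonsingular $P$ already imply identifiability \cite{ahl}.

Our starting point is the work of Huang, Fu and Sidiropoulos \cite{hfs}. They single out records that are long enough for second-order statistics but too short for third-order ones. They show that $\Om$ identifies the model if $P$ is nonsingular and $M$ is \emph{sufficiently scattered}. This holds in particular when each state has an \emph{anchor word}, which no other state emits. They do not determine which record lengths belong to this regime.

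The closest result on sample complexity is due to Huang, Kakade, Kong and Valiant \cite{hkkv}. They learn well-conditioned symmetric two-state HMMs from $O(N)$ observations. They also exhibit such an HMM that cannot be distinguished from independent uniform words with fewer than $cN$ observations. This rules out sublinear estimators in the worst case, including estimators of the entropy rate.

Abraham, Gassiat and Naulet \cite{agn1,agn2} give minimax rates for two states near independence, with either a fixed alphabet or smooth emission densities. They show that the error in $P$ grows as the inverse cube of the separation between the emissions. They also stress that finding a function which separates the emissions is a central difficulty. The same cube appears below. Our contribution on this point is to obtain a separating function from a sublinear sample.

For independent data, collisions give sublinear tests, and lower bounds are proved by hiding rare symbols among more frequent ones \cite{batu,pval}. Entropy and the unlabeled histogram can be estimated from $\Theta(N/\log N)$ samples \cite{vv,wy,jvhw,hjw}. We use ideas from both lines of work.

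\subsection{This paper}

We keep $M$ adversarial and draw $P$ at random, independently of $M$. Any distribution with a density is allowed. Examples are a small random perturbation of a fixed chain, and the row-normalized exponential matrices in the experiments of \cite{hfs}. We need no rank or scattering condition on $M$, only that its columns be separated. This amount of randomness removes the linear barrier of \cite{hkkv} and leads to the sample complexities in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Target & Any separated $M$ & Entries of $M$ at most $C/N$\\
\midrule
Eigenvalues of $P$ & $\Theta(N^{4/5})$ & $\Theta(N^{2/3})$\\
Transition matrix $P$ & $\Theta(N^{6/7})$ & $\Theta(N^{3/4})$\\
Entropy rate, and $M$ up to renaming & $\Theta(N/\log N)$ & $O(N/\log N)$\\
\bottomrule
\end{tabular}
\caption{Record length needed for small constant error and failure probability. The number of states $K$, the column separation $\gamma\le1$, the distribution of $P$, and $C\ge4K$ are fixed.}
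\label{tab}
\end{table}

The first row uses second-order statistics and the second row uses third-order statistics, so the gap between them locates the regime considered in \cite{hfs}. Within this gap, sufficient scattering does not make $P$ learnable. Above it, third-order statistics recover $P$ long before $\Om$ can be estimated.

\section{Second-order vs.\ Third-order Sample Complexity}

\begin{definition}[separated emissions]
$\cM(N,\gamma,b)$ is the set of $N\times K$ column-stochastic matrices whose entries are at most $b$ and whose columns are pairwise at $\ell_1$ distance at least $\gamma$.
\end{definition}

Taking $b=1$ leaves the entries unrestricted, and necessarily $b\ge1/N$. Throughout, $K\ge2$ and $\gamma>0$ are fixed, $T\ge3$, and $P$ is drawn from a fixed distribution $\nu$ that has a density on the set of stochastic matrices. Probabilities refer to both $P$ and the record.

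We write $Z=O_p(x)$ if for each $\delta>0$ there is a constant $C=C(K,\gamma,\nu,\delta)$ such that $\Pr[|Z|>Cx]\le\delta$. The constant does not depend on $M$, $N$, $T$ or $b$. The error of an estimate of $P$ is the Frobenius distance after the best permutation of the states. The eigenvalue error is the largest discrepancy under the best matching. Define
\begin{equation}\label{eq:rate}
\zeta=\frac{1}{N/T+\log T},\qquad \kappa=\min\{1,Tb\},\qquad
\eps_r=\frac{1}{\sqrt T}\left(\frac{\sqrt\kappa}{\zeta}\right)^{r}\quad(r=2,3).
\end{equation}

\begin{theorem}\label{thm:upper}
For every $M\in\cM(N,\gamma,b)$, Algorithm~\ref{alg} estimates the eigenvalues of $P\sim\nu$ with error $O_p(\eps_2)$, and estimates $P$ with error $O_p(\eps_3)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $N_0$, depending only on $K$ and $\nu$, with the following property. Let $N\ge N_0$, $T\le N/\log N$ and $4K/N\le b\le1$. For every estimator of $P$, there is an $M\in\cM(N,1,b)$ for which its error is at least $c\min\{1,\eps_3\}$ with probability at least $1/3$. The same holds for every estimator of the eigenvalues, with $\eps_2$ in place of $\eps_3$. In both cases, each column of $M$ has half of its mass on anchor words.
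\end{theorem}

The two theorems match up to constants in the whole range of Theorem~\ref{thm:lower}, where $\zeta\asymp T/N$. For $b=1$ they give $\eps_2\asymp N^2/T^{5/2}$ and $\eps_3\asymp N^3/T^{7/2}$. For $b\asymp1/N$ they give $\eps_2\asymp N/T^{3/2}$ and $\eps_3\asymp N^{3/2}/T^2$. This yields the first two rows of Table~\ref{tab}. All proofs are in the appendix.

\section{State Information from Repeated Words}

Suppose first that all words are rare. A word emitted by state $k$ has already appeared among $L$ earlier words with probability about $L(M^\T M\pi)_k$. In the example of \cite{hkkv}, this number is the same for both states. Such a tie is unstable. If $\pi$ moves in the direction $e_i-e_j$, the difference between states $i$ and $j$ changes at rate $L\|M(e_i-e_j)\|_2^2\ge\gamma^2L/N$. For a random chain, whether a word has been seen before is therefore informative about the hidden state.

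To treat frequent words as well, let $L=\lfloor T/2\rfloor$ and let $\ct(n)$ count the occurrences of word $n$ in $Y_1,\dots,Y_L$. With $H_j=\sum_{i\le j}1/i$, set
\[
\varphi(0)=0,\qquad \varphi(j)=1+H_j/H_L\quad(j\ge1),\qquad g_k=\sum_nM_{nk}\,\varphi(\ct(n)).
\]
Given the first half of the record, $\varphi(\ct(Y_t))$ for $t>L$ is a scalar HMM with the same hidden chain and with state means $g_k$. Put $\bar g=g-(\pi^\T g)\ones$, $s=\|\bar g\|_2$ and $x=\bar g/s$, and define the $K\times K$ matrices
\begin{equation}\label{eq:UV}
U=[\,\ones,\ Px,\ \dots,\ P^{K-1}x\,],\qquad
V=[\,\pi,\ P^\T Dx,\ \dots,\ (P^\T)^{K-1}Dx\,]^\T .
\end{equation}

\begin{proposition}\label{prop:feature}
For every $\delta>0$ there is $c=c(K,\gamma,\nu,\delta)>0$ such that the following holds for all $M\in\cM(N,\gamma,b)$ whenever $\eps_2\le c$. With probability at least $1-\delta$, we have $|g_i-g_j|\ge c\zeta$ for all $i\ne j$, and all singular values of $U$ and $V$ are at least $c$.
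\end{proposition}

The scalar process thus has signal at least of order $\zeta$ and noise at most of order $\sqrt\kappa$. A moment of order $r$ can then be estimated with relative error $\eps_r$, which explains \eqref{eq:rate}.

\section{Algorithm}

Algorithm~\ref{alg} applies the classical eigenvector method \cite{chang,mr,ahk} to this scalar process. It needs only $K$ and the record. For fixed $K$, it uses $O(T)$ arithmetic and hash-table operations and two $K\times K$ eigenproblems. Steps 4 and 5 involve only products of at most two observations.

\begin{algorithm}[h]
\caption{Learning the hidden chain from repeated words}\label{alg}
\begin{algorithmic}[1]
\STATE compute $\ct(\cdot)$ from $Y_1,\dots,Y_L$
\STATE for $t>L$, let $z_t$ be $\varphi(\ct(Y_t))$ minus its average over $t>L$
\STATE $\alpha_t\leftarrow(1,z_{t-1},\dots,z_{t-K+1})^\T$, \quad $\beta_t\leftarrow(1,z_{t+1},\dots,z_{t+K-1})^\T$
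\STATE $\widehat\Om_0\leftarrow$ average of $\alpha_t\beta_t^\T$, \quad $\widehat\Om_1\leftarrow$ average of $\alpha_t\beta_{t+1}^\T$
\STATE output the eigenvalues of $\widehat\Om_0^{-1}\widehat\Om_1$, projected onto the unit disc
\STATE $\widehat\Om_2\leftarrow$ average of $z_t\alpha_t\beta_t^\T$
\STATE let the rows of $\widehat U$ be the left eigenvectors of $\widehat\Om_0^{-1}\widehat\Om_2$, scaled to have first entry $1$
\STATE output $\widehat P=\widehat U\widehat\Om_0^{-1}\widehat\Om_1\widehat U^{-1}$, projected onto the stochastic matrices
\end{algorithmic}
\end{algorithm}

Averages are taken over the times at which the terms are defined. If a step is undefined, or if the eigenvalues in Step 7 are not real and distinct, the remaining outputs are set to fixed default values.

\section{Models That Cannot Be Told Apart}\label{sec:hard}

The lower bounds use the following emission matrices. There are $m\le N/2$ \emph{common} words. State $k$ also has $N_k=\lceil a_kN\rceil$ anchor words, where $a\in[\frac1{8K},\frac1{4K}]^K$. Each state emits a uniform common word with probability $1/2$, and otherwise a uniform anchor word of its own. The remaining words are unused. The vocabulary is renamed by a uniformly random permutation, so the learner cannot tell whether a repeated word is common or an anchor.

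In this family, the role of $g$ is played by $g_k=\pi_k/a_k$. Two parameter points $(P,a)$ \emph{agree to order $2$} if they have the same value of $\pi^\T g$. They \emph{agree to order $3$} if they also have the same value of $g^\T DP^\tau g$ for every $\tau\ge0$.

\begin{proposition}\label{prop:tv}
Let $\cK$ be a compact set of pairs $(P,a)$ with $P$ entrywise positive. There is a constant $C$ such that, whenever $N\ge4K$ and $CT\le m\le N/2$, the following holds. If two points of $\cK$ are within distance $\theta$ and agree to order $r\in\{2,3\}$, then the total variation distance between the laws of their renamed records is at most
\[
0.02+C\sqrt{T/m}+C\sqrt T/N+C\theta\sqrt T\,(Tm/N^2)^{r/2}.
\]
\end{proposition}

In the relevant range for $r=3$, both models are easily distinguished from independent data, so comparing each with an independent model is of no use. We instead cut the record at regeneration times and link the pieces that share a word. This gives a subcritical random graph whose component counts are close to independent Poisson variables. We then compare the Poisson means as analytic functions of $m/N$.

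Theorem~\ref{thm:lower} follows by moving $(P,a)$ along a curve on which all points agree to order $r$. For $r=3$, the curve comes from a change of basis of the kind that makes the factorization of $\Om$ ambiguous in \cite{hfs}.

\section{Application: Emission Profile and Entropy Rate}

For each word with $f_n>0$, let $v_n$ be the posterior distribution of the state that emitted it, so $v_{nk}=\pi_kM_{nk}/f_n$.

\begin{definition}[emission profile]
The \textbf{profile} $\mu$ is the probability measure with mass $f_n$ at $(\log f_n,v_n)$ for each such word. Profiles are compared in the Wasserstein distance $W_1$ for the metric $|x-x'|+\|v-v'\|_1$.
\end{definition}

Together with $\pi$, the profile determines $M$ up to a permutation of its rows. For $K=1$, this distance is the relative earthmover distance of \cite{vv}. Let $h=\lim_w \mathsf H(Y_1,\dots,Y_w)/w$ be the entropy rate, whose exponential is the best achievable perplexity.

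\begin{theorem}\label{thm:profile}
For every $\delta>0$ there are $C$ and $N_0$, depending only on $(K,\gamma,\nu,\delta)$, and estimators $\widehat\mu,\widehat h$ with the following property. If $N\ge N_0$, $T\ge CN/\log N$ and $M\in\cM(N,\gamma,1)$, then with probability at least $1-\delta$,
\[
W_1(\widehat\mu,\mu)\le\delta\qquad\text{and}\qquad|\widehat h-h|\le\delta .
\]
Here the states are ordered as in $\widehat P$. For sufficiently small $\delta$, each of the two tasks requires $\Omega(N/\log N)$ observations.
\end{theorem}

Once Algorithm~\ref{alg} has run, the words that follow position $t$ provide a nearly unbiased estimate of the indicator of $X_t$. This estimate has only polylogarithmic magnitude, which is small enough to combine it with approximation methods for unseen words.

\section{Conclusion}

For a fixed number of states, separated emissions, and an independently drawn transition matrix with a density, an HMM reveals its spectrum after order $N^{4/5}$ observations, its transitions after order $N^{6/7}$, and its profile and entropy rate after order $N/\log N$. None of these orders can be improved. We have not optimized the dependence on $K$ and do not claim that it is polynomial. We also make no claim about the running time of the estimators in Theorem~\ref{thm:profile}.

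\section*{Appendix}
\appendix

\section{Preliminaries}\label{app:pre}

The letters $c,C$ denote positive constants that may change from line to line. For the upper bounds we discard an arbitrarily small $\nu$-probability and assume that $P$ lies in a compact set on which the density of $\nu$ is bounded, the eigenvalues of $P$ are distinct, and all entries are at least some $p_0>0$. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $Z_t$ be a fixed function of a bounded window of $(X,Y)$ starting at time $t$, and possibly of independent auxiliary randomness. The average of $L$ such terms at distinct times has variance at most $C\E Z_t^2/L$. Indeed, for windows $j$ steps apart, conditioning on the two nearest hidden states bounds the covariance by $C(1-p_0)^j\E Z_t^2$.
\item[(F2)] Given the past, the law of the future has density at most $1/p_0$ with respect to the stationary law. Bounds in probability obtained from (F1) therefore hold for a later block of the record, conditionally on earlier blocks.
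\item[(F3)] The variance of a function of a Poisson process is at most the integral, against the intensity, of the expected squared change caused by adding one point \cite{lp}.
\end{itemize}
Since $b\ge1/N$ and $T\ge3$, we have $\zeta\le\kappa\le1$. Consequently $T^{-1/2}\le\zeta\eps_2$ and $\eps_2\le\eps_3$.

\section{Proof of Proposition 1}

Put $\lambda_n=Lf_n$ and $G_k(\pi)=\sum_nM_{nk}\E\varphi(\Poi(\lambda_n))$. For fixed $M$, this vector depends on $P$ only through $\pi$. The increments of $\varphi$ are
\[
\Delta\varphi(j)=\varphi(j+1)-\varphi(j)=1\{j=0\}+\frac1{(j+1)H_L}\in\Big[0,\frac2{j+1}\Big].
\]

\paragraph{Step 1: $g=G(\pi)+O_p(T^{-1/2})$.}
Fix $P$. For each state, draw an infinite list of independent words from its column of $M$. Let $g(\ell)$ be the vector obtained from the first $\ell_j$ words of list $j$, for $j=1,\dots,K$. Then $g$ has the law of $g(\ell)$, where $\ell$ counts the visits of the hidden chain to each state. Let $\ell'$ have independent $\Poi(L\pi_j)$ entries. By (F1), both $\ell$ and $\ell'$ equal $L\pi+O_p(\sqrt L)$.

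Adding a word never decreases $g_k$. For deterministic $\ell$, the inequality $\E(1+\mathrm{Bin}(l,p))^{-1}\le1/((l+1)p)$ gives
\[
\E[g_k(\ell+e_j)-g_k(\ell)]\le\sum_nM_{nj}M_{nk}\,\E\frac{2}{1+\mathrm{Bin}(\ell_k,M_{nk})}\le\frac2{\ell_k+1}.
\]
Hence $g(\ell)-g(\ell')=O_p(L^{-1/2})$. In $g(\ell')$, the word counts are independent $\Poi(\lambda_n)$ variables, so the mean is $G(\pi)$. By (F3) and $\E(1+\Poi(\lambda))^{-2}\le2/\lambda^2$,
\[
\Var g_k(\ell')\le\sum_n\frac{8M_{nk}^2}{Lf_n}\le\frac8{L\pi_k}.
\]

\paragraph{Step 2: the entries of $G(\pi)$ are separated.}
Write $DP=\pi\pi^\T+B$, where $B$ has zero row and column sums. The map $P\mapsto(\pi,B)$ is a diffeomorphism from the positive stochastic matrices onto an open set. Thus $(\pi,B)$ has a bounded density with bounded support.

The derivative of $G_i-G_j$ in the direction $e_i-e_j$ is $L\sum_n(M_{ni}-M_{nj})^2w_n$, where by Jensen's inequality
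\[
w_n=\E\Delta\varphi(\Poi(\lambda_n))\ge e^{-\lambda_n}+\frac1{(1+\lambda_n)H_L}.
\]
So $1/w_n\le e$ if $\lambda_n\le1$, and $1/w_n\le2\lambda_nH_L$ otherwise. By Cauchy--Schwarz, the derivative is at least
\[
\frac{L\gamma^2}{\sum_n1/w_n}\ge\frac{L\gamma^2}{eN+2LH_L}\ge c\zeta .
\]
On each line in this direction, the set where $|G_i-G_j|\le u\zeta$ has length at most $Cu$. By Fubini's theorem, it has probability at most $Cu$. Since $T^{-1/2}\le\zeta\eps_2$, Step 1 now gives the claimed separation of the $g_k$.

\paragraph{Step 3: conditioning.}
Define $x_0$ from $G(\pi)$ in the same way that $x$ is defined from $g$. Steps 1 and 2 give $x-x_0=O_p(\eps_2)$. The matrices $U$ and $V$ are bounded. It therefore suffices to show that $|\det U\det V|$, evaluated at $x_0$, is bounded below with high probability.

Fix $\pi$ and a unit vector $x_0$ with $\pi^\T x_0=0$. Then $\det U\det V$ is a polynomial of bounded degree in $B$. To see that it is not the zero polynomial, take a basis of $\{y:\pi^\T y=0\}$ that is orthonormal for $y^\T Dy'$ and starts with a multiple of $x_0$. Let $P$ fix $\ones$ and permute this basis cyclically. This matrix corresponds to some $B$, although it need not be nonnegative, and it makes both $U$ and $V$ invertible.

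The coefficients of the polynomial are continuous in $(\pi,x_0)$, which ranges over a compact set. Hence the measure of the set of bounded $B$ on which the polynomial has modulus at most $u$ tends to zero as $u\to0$, uniformly in $(\pi,x_0)$. Since $x_0$ is a function of $\pi$, Fubini's theorem completes the proof. \QED

\section{Proof of Theorem 1}

The outputs are bounded, so in proving the bound of order $r$ we may assume that $\eps_r$ is small. Condition on $P$ and the first half of the record, on the event of Proposition~\ref{prop:feature}. In particular $s\ge c\zeta$.

Let $z_t^\circ=\varphi(\ct(Y_t))-\pi^\T g$. Given the hidden path, these variables are independent with means $\bar g_{X_t}$. At most $L$ words have a nonzero count, and $\varphi(\ct(n))\le2$. Thus $g_k\le2\kappa$ and $\E[(z_t^\circ)^2\,|\,X]\le C\kappa$.

Let $\Om_0,\Om_1,\Om_2$ be the stationary expectations of the matrices in Algorithm~\ref{alg}, with $z^\circ$ in place of $z$. The variables $\alpha_t$, $z_t^\circ$ and $\beta_t$ are independent given $X_t$. With $S=\diag(1,s,\dots,s)$, this gives
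\[
\Om_0=SVUS,\qquad\Om_1=SVPUS,\qquad\Om_2=SV\diag(\bar g)US .
\]

A product of $i\le3$ of the $z_t^\circ$ at distinct times has second moment at most $C\kappa^i$. By (F1) and (F2), its empirical average has error $O_p(\kappa^{i/2}T^{-1/2})$. The difference $z_t-z_t^\circ$ does not depend on $t$ and is $O_p(\kappa^{1/2}T^{-1/2})$. Expanding the product shows that the same error bound holds with $z$ in place of $z^\circ$. Since $\sqrt\kappa/\zeta\ge1$,
\[
S^{-1}(\widehat\Om_j-\Om_j)S^{-1}=O_p(\eps_2)\quad(j=0,1),\qquad
S^{-1}(\widehat\Om_2-\Om_2)S^{-1}=O_p(\sqrt\kappa\,\eps_2).
\]
The matrices $U,V$ and their inverses are bounded, $\|\bar g\|\le C\sqrt\kappa$, and $\sqrt\kappa\,\eps_2=\zeta\eps_3$. Therefore
\begin{align}
US\,\widehat\Om_0^{-1}\widehat\Om_1\,(US)^{-1}&=P+O_p(\eps_2),\label{eq:p1}\\
US\,\widehat\Om_0^{-1}\widehat\Om_2\,(US)^{-1}&=\diag(\bar g)+O_p(\zeta\eps_3).\label{eq:p2}
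\end{align}
The eigenvalues of $P$ are uniformly separated, so \eqref{eq:p1} proves the first claim.

The diagonal entries in \eqref{eq:p2} are $c\zeta$ apart. For small $\eps_3$, the perturbed matrix thus has real distinct eigenvalues, with left eigenvectors $e_k^\T+O_p(\eps_3)$. The first column of $U$ is $\ones$, so up to the order of the rows,
\begin{equation}\label{eq:U}
\widehat US^{-1}=U+O_p(\eps_3).
\end{equation}
Combining \eqref{eq:p1} and \eqref{eq:U} gives $\widehat P=P+O_p(\eps_3)$. The projections do not increase the errors. \QED

\section{Proof of Proposition 2}

Choose $\rho\in(0,1/2]$ below all entries of all transition matrices in $\cK$, and write $P=\rho\ones\pi^\T+(1-\rho)\widetilde P$. Set
\[
\Lambda=10T,\qquad t=\frac{\Lambda}{2\rho m},\qquad\eta=\frac mN .
\]
By hypothesis, $t$ is smaller than any constant that we need. In this section $t$ is never a time index.

\paragraph{Step 1: segments and shapes.}
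The record is a concatenation of independent \emph{segments}. A segment has length $\ell$ with probability $p_\ell=\rho(1-\rho)^{\ell-1}$, and its states follow the stationary chain $\widetilde P$. Give the learner $\Poi(\Lambda)$ segments. With probability at least $0.99$ there are at least $T$ of them, and then they can be used to simulate the record. This accounts for the term $0.02$.

Form a bipartite multigraph by joining each segment to each word in it, once per occurrence. The \emph{shape} of a connected component is its multiset of segments up to a renaming of words. After the random renaming, the numbers of components of each shape form a sufficient statistic.

A tree shape $\sigma$ has some number $s+1$ of segments, of total length $|\sigma|$. The degrees $d$ of its words satisfy $\sum(d-1)=s$. Let $\Aut\sigma$ be its group of symmetries, acting on segments and words and preserving positions within segments. Put
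\[
\omega_\sigma=\frac{\Lambda^{s+1}m^{-s}}{|\Aut\sigma|}\prod_{\text{segments}}p_\ell .
\]
We claim that there are $x>0$ and $y>1$, depending only on $\rho$, such that
\begin{equation}\label{eq:trees}
\sum_\sigma\omega_\sigma\,(x/t)^{s}\,y^{|\sigma|}\le C\Lambda .
\end{equation}
Rooting each tree at a segment can only increase the sum. Every position then carries an unordered collection of branches, each attached through one position of a new segment. The total weight $z_i$ of branches of depth at most $i$ satisfies $z_0=0$ and
\[
z_{i+1}=2\rho x\sum_\ell\ell p_\ell y^\ell e^{(\ell-1)z_i}.
\]
Choose $y>1$ and $z>0$ with $(1-\rho)ye^z<1$. For small $x$, induction gives $z_i\le z$ for all $i$. The rooted sum is then at most $\Lambda\sum_\ell p_\ell y^\ell e^{\ell z}$, which proves \eqref{eq:trees}.

\paragraph{Step 2: Poisson approximation.}
We compare the component counts with independent variables, in the spirit of \cite{abt}. Color each word by its class: $0$ for the $N_0=m$ common words, and $k$ for the anchors of state $k$. Note that every $N_j\ge m/(4K)$. The expected number of occurrences of a given word of class $j$ is $t_j$, where $t_0=t$ and $t_k=\Lambda\pi_k/(2\rho N_k)$.

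For a colored tree shape $\sigma$ with $v_j(\sigma)$ words of class $j$, define
\[
w_\sigma=\frac1{|\Aut\sigma|}\prod_{\text{segments}}\Lambda p_\ell\Pr[\text{its class sequence}]\prod_{\text{words}}N_{\text{class}}^{1-d},\qquad
\lambda_\sigma=w_\sigma\prod_je^{-t_jv_j(\sigma)} .
\]
Count the ways to name the words. The probability that the graph is a forest with $n_\sigma$ components of each colored shape is
\[
Q(n)=e^{-\Lambda}\prod_j\frac{N_j(N_j-1)\cdots(N_j-v_j+1)}{N_j^{v_j}}\prod_\sigma\frac{w_\sigma^{n_\sigma}}{n_\sigma!},\qquad v_j=\sum_\sigma n_\sigma v_j(\sigma).
\]
Let $Q_0$ be the law of independent $\Poi(\lambda_\sigma)$ counts. The sum of $\lambda_\sigma$ over the colorings of a given shape is at most $(4K)^s\omega_\sigma$. So \eqref{eq:trees} gives $\sum_\sigma|\sigma|^2\lambda_\sigma\le C\Lambda$. Put $v_j^*=N_j(1-e^{-t_j})$. We show that $v_j$ is close to $v_j^*$ under both laws.

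In the true graph, let $v_j$ be the number of distinct observed words of class $j$. A given segment contains a given word of class $j$ with probability $t_j/\Lambda-O(N_j^{-2})$. Hence $\E v_j=v_j^*+O(t)$, and (F3) gives $\Var v_j\le C\Lambda$. Moreover, a cycle through $i$ segments requires $i$ coincidences between disjoint pairs of positions, each of conditional probability at most $C/m$. The expected number of cycles is thus at most $\sum_{i\ge1}(Ct)^i=O(t)$.

Under $Q_0$, we have $\Var v_j\le\sum_\sigma|\sigma|^2\lambda_\sigma\le C\Lambda$. To find the mean, consider the following branching process. A word of class $i$ produces a Poisson collection of segments, each with a marked position of class $i$. Each choice of length, class sequence and mark has intensity $\Lambda p_\ell\Pr[\text{class sequence}]/N_i$, and the total intensity is $t_i$. The unmarked positions are new words. The process is subcritical for small $t$. Started from a word of class $j$, it produces the colored shape $\sigma$ with probability $v_j(\sigma)\lambda_\sigma/N_j$, and it produces no segment with probability $e^{-t_j}$. Summing over $\sigma$ gives $\E v_j=v_j^*$.

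By Chebyshev's inequality, under either law and with probability $1-O(\sqrt t)$, the configuration is a forest and $|v_j-v_j^*|\le t^{1/4}\sqrt{N_j}$ for all $j$. On this set,
\[
\log(Q/Q_0)=\text{const}+\sum_ju_j(v_j),\qquad u_j(v+1)-u_j(v)=\log(1-v/N_j)+t_j .
\]
The increment vanishes at $v=v_j^*$, and has modulus at most $2t^{1/4}/\sqrt{N_j}$ in the given window. So $\log(Q/Q_0)$ varies by $O(\sqrt t)$ on the set. The two laws are therefore within total variation distance $O(\sqrt t)$.

\paragraph{Step 3: the Poisson means.}
Now forget the colors. For the moment take $a_k=N_k/N$, so that $t_k=t\eta g_k$. Summing over colorings, the mean count of the tree shape $\sigma$ is $\omega'_\sigma W_\sigma(\eta)$. Here
\[
\omega'_\sigma=\omega_\sigma\prod_{\text{words}}2^{-d}\big(e^{-t}+1\{d=1\}\big)\le\omega_\sigma
\]
does not depend on $(P,a)$, and
\[
W_\sigma(\eta)=\E\prod_{\text{words}}F,\qquad
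F=\begin{cases}\dfrac{e^{-t}+e^{-t\eta g_k}}{e^{-t}+1},&d=1,\\[3mm]
1+I\,e^t(\eta/a_k)^{d-1}e^{-t\eta g_k},&d\ge2.\end{cases}
\]
The expectation is over independent stationary $\widetilde P$-paths on the segments. The variable $I$ indicates that all occurrences of the word have the same state, and $k$ denotes that state. These formulas make sense for real $a$. With $t$ fixed, $W_\sigma$ is an entire function of $\eta$.

Each factor can be expanded as
\[
F=1+\sum_{i\ge1}c_{d,i}\,\eta^iZ_i,\qquad Z_i=I\,\pi_k^{1-d}g_k^i,
\]
where $c_{d,i}$ depends only on $t$, $d$ and $i$. In a tree, the occurrences of a word lie in different segments. Hence $\E Z_i=\sum_k\pi_kg_k^i$. Also, the conditional expectation of $Z_1$ given one of these segments is $g$ evaluated at the state of the word in that segment.

Two words of a tree share at most one segment. The expectation of the product of their variables $Z_1$ is therefore $(\pi^\T g)^2$ if they share none, and $g^\T D\widetilde P^\tau g$ if they share one at lag $\tau$. Finally,
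\[
P^\tau=(1-\rho)^\tau\widetilde P^\tau+(1-(1-\rho)^\tau)\ones\pi^\T .
\]
It follows that the coefficient of $\eta$ in $W_\sigma$ is determined by $\pi^\T g$. The coefficient of $\eta^2$ is determined by $\pi^\T g$ and the numbers $g^\T DP^\tau g$, $\tau\ge0$. So if two parameter points agree to order $r$, the difference $\Delta_\sigma$ of their functions $W_\sigma$ is $O(\eta^r)$ at the origin.

\paragraph{Step 4: comparison.}
Let $R=\sqrt{c_0/t}$, with a small constant $c_0$ chosen below. For small $t$, we have $R\ge1$ and $tR$ is small. On the circle $|\eta|=R$, each factor satisfies $|F|\le e^{CtR}$ if $d=1$, and $|F|\le(CR)^{d-1}$ if $d\ge2$. Its Lipschitz constant in $(1/a_k,g_k)$ obeys the same bound multiplied by $Cd$. The two laws of the hidden states differ by at most $C\theta|\sigma|$ in total variation. The Schwarz lemma now gives, for $0<\eta\le1$,
\[
|\Delta_\sigma(\eta)|\le C\theta\,|\sigma|\,(CR)^se^{CtR|\sigma|}\,(\eta/R)^r .
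\]
For such $\eta$ we also have $W_\sigma\ge e^{-Ct|\sigma|}$.

The squared total variation distance between two product Poisson laws, with means $\lambda_\sigma$ and $\lambda'_\sigma$, is at most $\sum_\sigma(\sqrt{\lambda_\sigma}-\sqrt{\lambda'_\sigma})^2$. In our case this sum is at most
\[
\sum_\sigma\frac{\omega_\sigma\Delta_\sigma^2}{W_\sigma}
\le C\theta^2(\eta/R)^{2r}\sum_\sigma\omega_\sigma(C^2R^2)^s|\sigma|^2e^{C'tR|\sigma|}
\le C\theta^2\Lambda\,(t\eta^2)^r .
\]
The last step uses \eqref{eq:trees}, with $c_0$ chosen so that $C^2c_0\le x$, and then $t$ so small that $e^{C'tR}<y$.

It remains to account for rounding $a_k$ to $N_k/N$. The same estimate with $r=0$ and $\theta=O(1/N)$ shows that this costs $O(\sqrt T/N)$ in total variation. Since $t\asymp T/m$ and $t\eta^2\asymp Tm/N^2$, the proposition follows. \QED

\section{Proof of Theorem 2}

Draw $a$ uniformly from its cube, and let $\bar\nu$ be the law of $(P,a)$. Choose a compact set $\cK_0$ in the interior of the parameter space, with $\bar\nu(\cK_0)\ge0.99$, on which $\tr P\ne1$ and the entries of $\pi$ are distinct. For small $\theta$ we define a map $\Phi_\theta$ near $\cK_0$.

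For $r=2$, keep $a$ and replace $P$ by $\ones\pi^\T+e^{-\theta}(P-\ones\pi^\T)$. This preserves $\pi$ and $g$, so the two points agree to order $2$. The trace changes by at least $c\theta$, so the two spectra are at distance at least $c\theta$.

For $r=3$, let $O_\theta$ be the rotation by $\theta$ in the first two coordinates. With square roots taken entrywise, set
\[
\sqrt{\pi_\theta}=O_\theta\sqrt\pi,\qquad E_\theta=\diag(\pi_\theta)^{-1/2}O_\theta D^{1/2},\qquad
P_\theta=E_\theta PE_\theta^{-1},\qquad g_\theta=E_\theta g,
\]
and $a_{\theta,k}=\pi_{\theta,k}/g_{\theta,k}$. We have $E_\theta\ones=\ones$ and $E_\theta^\T\diag(\pi_\theta)E_\theta=D$. So for small $\theta$, the matrix $P_\theta$ is positive and stochastic with stationary distribution $\pi_\theta$, and the two points agree to order $3$. The first entry of $\pi_\theta$ moves with initial speed $2\sqrt{\pi_1\pi_2}$. The entries of $\pi$ are distinct, and $\pi$ is a Lipschitz function of $P$ on matrices with entries bounded below. Hence $P_\theta$ is at distance at least $c\theta$ from every permuted version of $P$.

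In both cases $\Phi_\theta$ moves points by $O(\theta)$, and tends to the identity in $C^1$ near $\cK_0$. Approximating the density of $\bar\nu|_{\cK_0}$ in $L^1$ by continuous functions shows that, for small $\theta$, this measure is within total variation distance $0.01$ of its image under $\Phi_\theta$.

Take $m=\lceil\max\{C_1T,1/b\}\rceil$ with a large constant $C_1$. For large $N$ we have $m\le N/2$, and the emission matrices of \S\ref{sec:hard} belong to $\cM(N,1,b)$. Since $m\le CT/\kappa$ and $T/N\le2\zeta$,
\[
\sqrt T\,(Tm/N^2)^{r/2}\le C/\eps_r .
\]
Let $\theta=c_1\min\{1,\eps_r\}$ with $c_1$ small. Proposition~\ref{prop:tv}, applied to a compact neighborhood of $\cK_0$, shows that the records at $\xi\in\cK_0$ and at $\Phi_\theta\xi$ are within total variation distance $0.1$.

Let $q(\xi)$ be the probability that the estimator has error at least $c\theta/2$ at $\xi$. Then $q(\xi)+q(\Phi_\theta\xi)\ge0.9$ on $\cK_0$. Integrating gives $2\int q\,d\bar\nu+0.01\ge0.89$, so $\int q\,d\bar\nu>1/3$. Some fixed $a$ and some fixed renaming therefore give failure probability at least $1/3$ over $P\sim\nu$ and the record. \QED

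\section{Proof of Theorem 3}

We first construct low-bias estimators for functions of a Poisson mean. Related approximations underlie \cite{vv,wy,jvhw,hjw,osw}. We need a version that also vanishes on small counts. Write $\log_+y=\max\{\log y,0\}$.

\begin{lemma}\label{lem}
For each integer $q\ge1$ there are $c_q,C_q>0$ such that the following holds for large $N$, with $A=c_q\log N$. Let $F$ be $1$-Lipschitz on $[0,\infty)$ and constant beyond $\log(AN)$, with $|F(0)|\le2$. There is a sequence $\chi$ with $\chi(j)=0$ for $j<q$, such that for all $j\ge0$ and $\lambda>0$,
\[
|\chi(j)|+(j+1)|\chi(j+1)-\chi(j)|\le N^{0.12},\qquad
\big|\E\chi(\Poi(\lambda))-F(\log_+A\lambda)\big|\le\frac{C_q}{\sqrt{A\lambda}}+o(1).
\]
The $o(1)$ term is uniform in $F$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $x_1=\log(A\log N)$. Let $F_1(x)$ be $F(x)$ clipped to the interval with endpoints $\pm(2x_1+2-x)_+$. Then $F_1$ is $1$-Lipschitz, equals $F$ on $[0,x_1]$, and vanishes beyond $2x_1+2$.

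For $F_2=F-F_1$, use $\chi_2(j)=F_2(\log_+Aj)$. This sequence vanishes for $j\le\log N$, is $O(\log N)$, and satisfies $(j+1)|\chi_2(j+1)-\chi_2(j)|\le4$. Its bias is at most
\[
2\E\big|\log\max\{\Poi(\lambda),\log N\}-\log\max\{\lambda,\log N\}\big|=O((\log N)^{-1/2}).
\]
The last bound follows from $\Var\Poi(\lambda)=\lambda$, on treating $\lambda\le2\log N$ and $\lambda>2\log N$ separately.

For $F_1$, put $u(z)=F_1(\log_+|z|^2)$ for $z\in\mathbb R^2$. The support and the values of $u$ have polylogarithmic size, and $|\nabla u|\le2/\max\{1,|z|\}$. Fix a real radial Schwartz function $k$ with $\int k=1$ and $k(0)>0$, whose Fourier transform is supported in the unit disc. Define
\[
\tilde u=(u*k)\,\big(1-k/k(0)\big)^q .
\]
The gradient bound and the decay of $k$ give $|\tilde u-u|\le C_q/(1+|z|)$. The function $\tilde u$ is radial and is $O(|z|^{2q})$ at the origin. It has polylogarithmic $L^1$ norm, and its Fourier transform is supported in $|\omega|\le q+1$. Averaging the inversion formula over rotations gives
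\[
\tilde u(z)=\int J_0(|\omega||z|)\,\psi(\omega)\,d\omega,
\]
where $J_0$ is the Bessel function, and $\psi$ is supported in that disc and has polylogarithmic $L^1$ norm.

For $y\ge0$, the Laguerre polynomials satisfy \cite[(5.1.16), (7.21.3)]{szego}
\[
e^{-\lambda}\sum_j\mathcal L_j(y)\frac{\lambda^j}{j!}=J_0(2\sqrt{y\lambda}),\qquad|\mathcal L_j(y)|\le e^{y/2}.
\]
Hence $\chi_0(j)=\int\mathcal L_j(A|\omega|^2/4)\psi(\omega)\,d\omega$ has Poisson mean $\tilde u(z)$, where $|z|^2=A\lambda$. For small $c_q$ we have $|\chi_0|\le N^{0.01}$. Since the mean is $O(\lambda^q)$ as $\lambda\to0$, we also have $\chi_0(j)=0$ for $j<q$.

Finally, let $\chi_1(j)=\chi_0(j)\tau(j)$ with $\tau(j)=(1-jN^{-0.1})_+$. Uniformly in $\lambda$, we have $\E|\tau(\Poi(\lambda))-\tau(\lambda)|=O(N^{-0.05})$ and $(1-\tau(\lambda))u(z)=o(1)$. The mean of $\chi_1$ is therefore within $C_q/\sqrt{A\lambda}+o(1)$ of $u(z)$. The sequence $\chi=\chi_1+\chi_2$ has all the stated properties.
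\end{proof}

\paragraph{Step 1: state probes.}
Discard observations so that $T=\lceil C_2N/\log N\rceil$, with $C_2$ chosen below. Run Algorithm~\ref{alg} on the first half of the record, and condition on $P$ and that half. For large $N$, with probability as close to one as we wish, $s\ge c/\log N$. On the same event, the error in \eqref{eq:U}, the error of $\widehat P$, and the centering error are all at most $N^{-0.49}$.

In the second half, choose $L\asymp T$ times spaced $K$ apart. Here $L$ has a new meaning, and $T/(3K)\le L\le N$. At each chosen time, form $\beta_t$ using the feature and the centering already computed. Define the \emph{probe}
\[
\xi_t=\widehat U^{-\T}\beta_t=(\widehat US^{-1})^{-\T}S^{-1}\beta_t .
\]
By \eqref{eq:UV} and \eqref{eq:U},
\[
\E[\xi_t\,|\,X_t=k]=e_k+O(N^{-0.48}),\qquad\|\xi_t\|_\infty\le\log^2N .
\]
Round each coordinate randomly to $\pm\log^2N$, preserving its mean. A probe now takes at most $2^K$ values.

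No probe uses a word at a chosen time. Given all the pairs $(X_t,\xi_t)$, the chosen words $Y_t$ are therefore independent draws from the corresponding columns of $M$. By (F1) and (F2), the count of each value of $(X_t,\xi_t)$ is within $O_p(\sqrt L)$ of its stationary mean. So the multiset of items $(Y_t,\xi_t)$ can be coupled with $L$ independent stationary items so that the two differ in $O_p(\sqrt L)$ items.

In a sample of $\Poi(L)$ independent items, word $n$ occurs $\Poi(\lambda_n)$ times, where $\lambda_n=Lf_n$. Its probes are independent, with mean $v_n+O(N^{-0.48})$.

\paragraph{Step 2: one test function.}
Fix $q$ and take $A$ from Lemma~\ref{lem}. Let $\mu'$ have mass $f_n$ at $(x_n,v_n)$, where $x_n=\log_+(A\lambda_n)\in[0,\log AL]$. Its $W_1$ distance from the translate of $\mu$ by $\log(AL)$ is at most
\[
\sum_n\frac{f_n}{A\lambda_n}\le\frac N{AL}.
\]

Let $G(x,v)$ be $1$-Lipschitz on the product of $[0,\log AL]$ and the probability simplex, with $G(0,e_1)=0$. For $\mathbf k\in\{1,\dots,K\}^q$, put $F_{\mathbf k}(x)=G(x,\frac1q\sum_ie_{k_i})$, extended as a constant for larger $x$. The empirical distribution of $q$ draws from $v$ has expected $\ell_1$ error at most $\sqrt{K/q}$. Hence
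\[
\Big|\sum_{\mathbf k}F_{\mathbf k}(x)\prod_iv_{k_i}-G(x,v)\Big|\le\sqrt{K/q}.
\]
Let $\chi_{\mathbf k}$ be the sequence that Lemma~\ref{lem} gives for $F_{\mathbf k}$. Give each word with $j>q$ occurrences the score
\[
\sum_{\mathbf k}j\,\chi_{\mathbf k}(j-1)\,\bar\xi_{\mathbf k}.
\]
Here $\bar\xi_{\mathbf k}$ is the average of $\prod_i(\xi_{t_i})_{k_i}$ over ordered $q$-tuples of distinct occurrences of the word. Other words get score zero. Let $\widehat G$ be the total score divided by $L$.

For $J\sim\Poi(\lambda)$ we have $\E[J\chi(J-1)]=\lambda\E\chi(J)$. Also $\sum_n\sqrt{f_n}\le\sqrt N$. In the Poisson sample, therefore,
\begin{equation}\label{eq:bias}
\Big|\E\widehat G-\int G\,d\mu'\Big|\le\sqrt{K/q}+C\sum_n\frac{f_n}{\sqrt{A\lambda_n}}+o(1)
\le\sqrt{K/q}+C\sqrt{\frac N{AL}}+o(1),
\end{equation}
where $C$ depends on $K$ and $q$. Given $\delta'>0$, choose $q$, then $C_2$, and then $N_0$, so that both \eqref{eq:bias} and $N/(AL)$ are at most $\delta'$.

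\paragraph{Step 3: all test functions.}
We have $|\bar\xi_{\mathbf k}|\le\log^{2q}N$, and adding an occurrence changes $\bar\xi_{\mathbf k}$ by at most $2q(\log^{2q}N)/(j+1)$. By Lemma~\ref{lem}, adding or removing one item thus changes $\widehat G$ by at most $N^{0.13}/L$. This has three consequences.
\begin{itemize}
\item The means of $\widehat G$ for $L$ independent items and for $\Poi(L)$ items differ by $o(1)$.
\item The coupling of Step 1 changes $\widehat G$ by $O_p(N^{0.13}/\sqrt L)$, simultaneously for all $G$.
\item For $L$ independent items, McDiarmid's inequality bounds the probability of a deviation larger than $\delta'$ by $2\exp(-\delta'^2L/(2N^{0.26}))$.
\end{itemize}
The domain of $G$ is covered by a connected grid of $O(\log N)$ cells of diameter $\delta'$. The admissible functions $G$ therefore have an $O(\delta')$-net in the supremum norm of size $N^{O(1)}$, with an exponent depending on $K$ and $\delta'$. By a union bound, with probability tending to one, every estimate for a function in the net is within $3\delta'$ of $\int G\,d\mu'$.

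Choose any probability measure on the domain that is consistent with all these estimates to within $3\delta'$. By Kantorovich duality, it is within $O(\delta')$ of $\mu'$. Translating it by $-\log(AL)$ gives $\widehat\mu$ with $W_1(\widehat\mu,\mu)=O(\delta')$.

\paragraph{Step 4: entropy rate.}
Given $X_1$, the observations from time $1$ onward are independent of the earlier ones. Hence
\[
\frac{\mathsf H(Y_1,\dots,Y_w)-\log K}w\le h\le\frac{\mathsf H(Y_1,\dots,Y_w)}w .
\]
Fix $w\ge2(\log K)/\delta$. The likelihood ratio of $w$ consecutive words against $w$ independent words depends only on their posteriors $v^1,\dots,v^w$. It equals
\[
\mathcal R=\sum_{k_1,\dots,k_w}\Pr[X_1=k_1,\dots,X_w=k_w]\prod_{i=1}^w\frac{v^i_{k_i}}{\pi_{k_i}} .
\]
Therefore
\[
\mathsf H(Y_1,\dots,Y_w)=-w\int x\,d\mu-\int\mathcal R\log\mathcal R\;d\mu^{\otimes w}.
\]
The first integral is $1$-Lipschitz in $\mu$. The integrand of the second is uniformly continuous in $(P,v^1,\dots,v^w)$, for $P$ in a neighborhood of the compact set of Appendix~\ref{app:pre}. Substituting $(\widehat P,\widehat\mu)$ and dividing by $w$ thus estimates $h$ to within $\delta$, once $\delta'$ is small enough and $N$ is large.

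\paragraph{Step 5: lower bound.}
Estimating the entropy of a distribution $p$ on $N'$ symbols, to within a sufficiently small constant and with sufficiently high constant probability, requires $\Omega(N'/\log N')$ independent samples \cite{vv}. Take $N'=\lfloor N/K\rfloor$, and let state $k$ emit the pair $(k,n)$ with $n\sim p$. The columns of this emission matrix have disjoint supports. One can draw $P$ and the hidden path oneself, and then simulate the record from $T$ samples of $p$. Both $h$ and $-\int x\,d\mu$ equal $\mathsf H(p)$ plus a known function of $P$. An estimator of either $h$ or $\mu$ therefore estimates $\mathsf H(p)$ with the same accuracy. \QED

\begin{thebibliography}{99}
\small
\bibitem{agn1} K.~Abraham, E.~Gassiat, and Z.~Naulet. Fundamental limits for learning hidden Markov model parameters. \emph{IEEE Trans. Inf. Theory}, 2023. arXiv:2106.12936.
\bibitem{agn2} K.~Abraham, E.~Gassiat, and Z.~Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.
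\bibitem{ahl} G.~Alexandrovich, H.~Holzmann, and A.~Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 2016.
\bibitem{ahk} A.~Anandkumar, D.~Hsu, and S.~Kakade. A method of moments for mixture models and hidden Markov models. In \emph{COLT}, 2012.
\bibitem{abt} R.~Arratia, A.~Barbour, and S.~Tavar\'e. \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society, 2003.
\bibitem{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~Smith, and P.~White. Testing closeness of discrete distributions. \emph{J. ACM}, 2013.
\bibitem{chang} J.~Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, 1996.
\bibitem{hjw} Y.~Han, J.~Jiao, and T.~Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In \emph{COLT}, 2018.
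\bibitem{hkz} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem{hfs} K.~Huang, X.~Fu, and N.~Sidiropoulos. Learning hidden Markov models from pairwise co-occurrences with application to topic modeling. In \emph{ICML}, 2018. arXiv:1802.06894.
\bibitem{hkkv} Q.~Huang, S.~Kakade, W.~Kong, and G.~Valiant. Recovering structured probability matrices. In \emph{ITCS}, 2018. arXiv:1602.06586.
\bibitem{jvhw} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{mr} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.}, 2006.
\bibitem{osw} A.~Orlitsky, A.~Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
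\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{vv} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
\bibitem{pval} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 2011.
\bibitem{wy} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 2016. arXiv:1407.0381.
\end{thebibliography}

\end{document}
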